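\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dg}{\mathfrak{D}}
\newcommand{\St}{\mathscr{S}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Viol}{\mathsf{Viol}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Rej}{\mathsf{Rej}}
\newcommand{\Alarm}{\mathsf{Alarm}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Trading Clearance for Risk in Stochastic Games]{Trading Clearance for Risk when Sandboxing Unverified Controllers: Sharp Bounds for Gaussian Stochastic Games with a Tracking Interface}
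\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much safety and permissiveness can be gained from a clearance to the unsafe behaviors of a two-player stochastic game. We consider finite-horizon games with continuous dynamics and Gaussian noise, in which the adversarial input and the noise are observed after each step, and specifications given by deterministic finite automata. We assume that the plant can follow, within output distance $\epsilon$, a copy of itself whose noise is altered with total energy at most $r^2$. Stabilizable linear plants can do so with $r$ proportional to $\epsilon$, given a proportional input reserve.

Suppose that a controller which leaves the reserve unused comes within $\epsilon$ of a violation with worst-case probability at most $\alpha$, and let $\Phi$ be the normal distribution function. First, we prove an isoperimetric inequality for games: some safety advisor then violates the specification with probability at most $\Phi(\Phi^{-1}(\alpha)-r)$. Second, if $\alpha\le\eta_r:=\Phi(\Phi^{-1}(\eta)+r)$, we construct a Safe-visor architecture whose violation probability is at most $\eta$ for every unverified controller and every adversary. It accepts all inputs of any controller of the above kind with probability at least $1-\alpha/\eta_r$. For given $r$, neither bound depends on the horizon, the dimension, or the automaton. The first bound is tight for stable linear plants without a reserve. If $\eta_r<1-\eta$, no supervisor, even a randomized one, improves the second in the worst case over linear games.
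\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.}
A sandbox for an unverified controller has two duties. It must keep the probability of violating a safety specification below a threshold $\eta$, whatever the controller proposes, and it should leave a good controller alone. In stochastic systems these duties conflict. The probability of violation depends on all possible runs, while the sandbox sees only one of them. It cannot tell a controller that rarely takes a risk from one that always takes it.

A common remedy is to train or tune the controller to keep a clearance $\epsilon$ from the unsafe behaviors. This raises a quantitative question. How much risk does a given clearance remove, and how many rejections does it avoid? One might expect the clearance to help only when it covers the effect of the noise during the whole mission. We show that a fraction of one standard deviation already helps, on missions of any length, and we give the exact worst-case rate.

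{\bf Related Works.}
Run-time protection of unverified controllers goes back to the Simplex architecture~\cite{Sha} and to shields~\cite{Alshiekh}. The Safe-visor architecture~\cite{Zhong19,Zhong21} addresses continuous-space stochastic systems. It combines a supervisor, which accepts or rejects each proposed input, with a safety advisor, which supplies the fallback. Our starting point is its extension to stochastic games by Zhong, Cao, Zamani, and Caccamo~\cite{Source}. There, the architecture records the adversarial input and runs a second system next to the plant, driven in the case study by the same noise. An interface function~\cite{Girard} keeps the two outputs close, and an $(\epsilon,\delta)$-approximate probabilistic relation~\cite{Haesaert} transfers the guarantee. In such a relation, both $\epsilon$ and $\delta$ are losses. Acceptance rates are measured in~\cite{Source}, but no bound on them is given.

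For Markov decision processes, sound probabilistic shields can be built by carrying a risk budget along the run~\cite{Hamel25}; see~\cite{Hamel26} for uncertain models. Heck et al.~\cite[Theorem~3]{Heck} prove that, for every threshold in $(0,1)$, there is a finite process in which no safe shield allows all safe policies. For continuous systems, set erosion~\cite{Liu} turns a clearance of the noise-free system into a probabilistic guarantee. The clearance required there grows with the horizon and the dimension.

Our main tool is the Gaussian isoperimetric inequality~\cite{Borell,Sudakov}. Applying it to the epigraph of a function is a classical device; see~\cite{Bobkov}. Steering a random sequence into a target set by online changes was studied in~\cite{LLS,Etesami}. Closest to our first result, Beigi et al.~\cite{Beigi} transport a Gaussian vector online into a set of measure $p$ at expected squared cost $O(\log(1/p))$. Their result is algorithmic and has no players, whereas we need a hard energy bound, the exact constant, and an adversary. An exact relation between control energy and Gaussian quantiles for terminal half-spaces of linear systems is recorded in~\cite{Andric}. The budget of our supervisor is a martingale kept above a floor, an object familiar from portfolio insurance~\cite{ElKaroui}.

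{\bf Contributions.}
We keep the second system of~\cite{Source}, but we let the advisor edit its noise after seeing it. The edits steer the copy away from violations, and the interface makes the plant follow. Refinement then gains probability instead of losing it. We assume Gaussian noise, observation of the noise and of the adversarial input after each step, and an interface that absorbs edits of total energy $r^2$ within output distance $\epsilon$. The interface may use an input reserve, which the controllers we compare with leave unused. Call it a \emph{near miss} if the output comes within $\epsilon$ of a violation. We prove the following.
\begin{itemize}
\item A worst-case near-miss probability $\alpha$ can be converted into a violation probability $\Phi(\Phi^{-1}(\alpha)-r)$ (Theorem~\ref{thm:iso}). No convexity of the specification is needed.
\item Let $\eta_r=\Phi(\Phi^{-1}(\eta)+r)$, and suppose that some controller has near-miss probability at most $\eta_r$. Then one supervisor guarantees $\eta$ for all controllers, and it interferes with a controller of near-miss probability $\alpha$ with probability at most $\alpha/\eta_r$ (Theorem~\ref{thm:main}). An error $\xi<\eta_r$ in the cost-to-go function only replaces $\eta_r$ by $\eta_r-\xi$, so this error may be far larger than $\eta$.
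\item With the exact cost-to-go function, one supervisor achieves this bound for all clearances at once, up to an arbitrarily small loss of clearance (Theorem~\ref{thm:adaptive}).
\item The first bound is tight for stable linear plants without a reserve. The second is optimal in the worst case over linear games when $\alpha\le\eta_r<1-\eta$ (Theorem~\ref{thm:lower}).
\end{itemize}
In particular, for $\alpha=\eta$ the worst-case probability of a rejection is $1$ when $r=0$, while for every fixed $r>0$ it tends to $0$ with $\eta$.

\section{Problem Formulation}

\subsection{Preliminaries}
We write $\gamma$ for the standard Gaussian measure, in any dimension, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. We abbreviate lower semicontinuous as l.s.c. Two published results are used.

The \emph{Gaussian isoperimetric inequality}~\cite{Borell,Sudakov} states that, for every closed $S\subseteq\R^N$ and every $\rho\ge0$,
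\begin{equation}\label{eq:gauss}
\gamma\big(\{z:\operatorname{dist}(z,S)\le\rho\}\big)\ \ge\ \Phi\big(\Phi^{-1}(\gamma(S))+\rho\big).
\end{equation}

The \emph{selection theorem}~\cite[Proposition~7.33]{BS} concerns an l.s.c.\ function $g(a,b)$ on a closed subset of the product of a metric space and a compact metric space. It states that $\min_b g(a,b)$ is attained, is l.s.c.\ in $a$, and has a minimizer that is Borel in $a$. All minimizers below are chosen in this way.

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We put $a\vee b:=\max\{a,b\}$, $\Phi^{-1}(0):=-\infty$, and $\Phi^{-1}(1):=\infty$. For $\rho,r\ge0$, $p\in[0,1]$, and $\eta\in(0,1)$, let
\[
\psi_\rho(p):=\Phi\big(\Phi^{-1}(p)-\rho\big),\qquad \eta_r:=\Phi\big(\Phi^{-1}(\eta)+r\big).
\]
The map $(\rho,p)\mapsto\psi_\rho(p)$ is continuous, increasing in $p$, and non-increasing in $\rho$. It satisfies $\psi_\rho(0)=0$, $\psi_\rho(1)=1$, and $\psi_r(\eta_r)=\eta$.

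\subsection{Discrete-time Stochastic Games with Gaussian Noise}
We work with the following subclass of the games in~\cite{Source}.

\begin{definition}\label{def:game}
A \emph{Gaussian game} $\Dg$ is a system
\[
x(k+1)=f\big(x(k),u(k),w(k),\varsigma(k)\big),\qquad y(k)=h(x(k)),\qquad x(0)=x_0,
\]
whose state set $X$ and output set $Y$ are Euclidean spaces, whose maps $f$ and $h$ are continuous, and whose noise vectors $\varsigma(k)\in\R^\ell$ are independent with law $\gamma$. Player~I chooses $u(k)$ in a compact set $U^+$. Player~II then sees $u(k)$ and chooses $w(k)$ in a compact set $W$. After the step, both players know $w(k)$ and $\varsigma(k)$. A non-empty compact set $U\subseteq U^+$ of \emph{nominal inputs} is also given.
\end{definition}

The inputs in $U^+\setminus U$ form the reserve; $U^+=U$ is allowed. Strategies are Borel functions of the observed history and of a private random seed. Seeds are independent of each other and of the noise. We denote by $\Fi_k$ the $\sigma$-algebra generated by all seeds and by $\varsigma(0),\dots,\varsigma(k-1)$. Thus $u(k)$ and $w(k)$ are $\Fi_k$-measurable, and $\varsigma(k)$ is independent of $\Fi_k$.

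A game is \emph{linear} if
\begin{equation}\label{eq:linear}
f(x,u,w,\varsigma)=Ax+Bu+Dw+R\varsigma,\qquad h(x)=Cx.
\end{equation}
If $R$ has full column rank, the noise can be recovered from the states and the inputs, so it needs no separate measurement.

\subsection{Safety Specifications and Problem Formulation}
A specification consists of a horizon $H\ge1$, a deterministic finite automaton (DFA) $\mathcal A=(Q,q_0,\Pi,\tau,F)$, and a Borel labelling $L:Y\to\Pi$. The DFA recognizes bad prefixes, so its accepting set $F$ is absorbing. Its state evolves as $q(k)=\tau(q(k-1),L(y(k)))$ from $q(-1)=q_0$. An output sequence $y(0),\dots,y(H)$ is \emph{bad} if $q(H)\in F$. We denote this event by $\Viol$.

\begin{definition}
For $\epsilon>0$, the \emph{near miss} $\Near_\epsilon$ is the event that some bad sequence $\tilde y$ satisfies $\|\tilde y(k)-y(k)\|<\epsilon$ for all $k\le H$. A \emph{controller} $\pi$ is a strategy of Player~I, and it is \emph{nominal} if its values lie in $U$. Its \emph{near-miss probability} is
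\[
\alpha_\epsilon(\pi):=\sup_\lambda\ \PP^{\pi,\lambda}(\Near_\epsilon),
\]
where $\pi$ acts without supervision and $\lambda$ ranges over the strategies of Player~II.
\end{definition}

An \emph{architecture} is a causal, possibly randomized rule that receives a proposal $u_{uc}(k)$ from a controller and chooses $u(k)\in U^+$. It knows the game and the specification, but it learns about the controller only through the proposals. We denote by $\Rej$ the event that $u(k)\ne u_{uc}(k)$ for some $k<H$.

\begin{problem}\label{prob}
Given $\Dg$, a specification, and $\eta\in(0,1)$, design an architecture such that
\begin{equation}\label{eq:safe}
\PP(\Viol)\le\eta\quad\text{for every controller and every strategy of Player~II.}
\end{equation}
Subject to this, minimize the largest value of $\PP(\Rej)$ over all nominal controllers with $\alpha_\epsilon(\pi)\le\alpha$ and all strategies of Player~II.
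\end{problem}

Outside $\Rej$, the supervised and the unsupervised runs are identical. Hence the sandbox lowers the success probability of any task by at most $\PP(\Rej)$, and the expected acceptance rate is at least $1-\PP(\Rej)$.

\begin{remark}
Comparing the conditional risk of each proposal with $\eta$ does not ensure~\eqref{eq:safe}. Let $H=2$ and $\eta\le1/2$, and let the first step lead to one of two safe states, each with probability $1/2$. From the first, every input causes a violation with probability $2\eta$. From the second, one input is harmless and another causes a violation with probability $\eta$. The safest strategy has risk $\eta$. Take this finite game as its own abstraction, with $\epsilon=\delta=0$. The test of~\cite[Definition~3.7]{Source} accepts the risky input, and the total risk becomes $3\eta/2$. Thus~\cite[Theorem~3.8]{Source} does not hold as stated, and we do not rely on it.
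\end{remark}

\section{Design of Safe-visor Architecture}
We first introduce the relation between the plant and its copy. We then design the safety advisor and the supervisor, and finally show that their guarantees are optimal. All proofs are in the Appendix.

\subsection{Tracking Relations}

\begin{definition}\label{def:track}
Let $\epsilon>0$ and $r\ge0$. A Borel map $\St:X\times X\to[0,\infty]$ is an \emph{$(\epsilon,r)$-tracking function} for $\Dg$ if there is a Borel interface $\nu:X\times X\times U\to U^+$ such that:
\begin{itemize}
\item (Cond.~1) $\St(x,\hat x)\le r^2$ implies $\|h(x)-h(\hat x)\|<\epsilon$;
\item (Cond.~2) whenever $\St(x,\hat x)+\|d\|^2\le r^2$, one has, for all $\hat u\in U$, $w\in W$, and $\varsigma\in\R^\ell$,
\[
\St\big(f(x,\nu(x,\hat x,\hat u),w,\varsigma),\,f(\hat x,\hat u,w,\varsigma+d)\big)\le\St(x,\hat x)+\|d\|^2;
\]
\item (Cond.~3) $\St(x,x)=0$ and $\nu(x,x,\hat u)=\hat u$ for all $x\in X$ and $\hat u\in U$.
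\end{itemize}
If $\St(x,\hat x)\le r^2$, we call $\rho(x,\hat x):=(r^2-\St(x,\hat x))^{1/2}$ the \emph{remaining radius}.
\end{definition}

This is a deterministic dissipation inequality. It involves neither the horizon nor the DFA. Every game has an $(\epsilon,0)$-tracking function, equal to $0$ on the diagonal and to $\infty$ elsewhere. Positive values of $r$ come from standard energy-to-peak estimates.

\begin{proposition}\label{prop:track}
\emph{(a)} Let $\Dg$ be linear, and let $K$ and $P\succ0$ satisfy
\begin{equation}\label{eq:lyap}
(A+BK)P(A+BK)^\top+RR^\top\preceq P.
\end{equation}
Put $\kappa:=\|CPC^\top\|^{1/2}$ and $\mu:=\|KPK^\top\|^{1/2}$. If $\kappa r<\epsilon$ and $U^+$ contains the closed $\mu r$-neighborhood of $U$, then $\Dg$ has an $(\epsilon,r)$-tracking function.

\emph{(b)} Let $h$ be $1$-Lipschitz, and suppose that, for some $a\in[0,1)$ and $b>0$,
\[
\|f(x,u,w,\varsigma)-f(\hat x,u,w,\varsigma+d)\|\le a\|x-\hat x\|+b\|d\|
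\]
holds for all arguments. If $br/\sqrt{1-a^2}<\epsilon$, then $\Dg$ has an $(\epsilon,r)$-tracking function, and no reserve is needed.
\end{proposition}

Inequality~\eqref{eq:lyap} is solvable whenever $(A,B)$ is stabilizable. If it holds with equality for a stabilizing $K$ and the output is scalar, then $\kappa$ is the stationary standard deviation of the output under that feedback. Thus $r$ measures the clearance in standard deviations.

\subsection{Design of the Safety Advisor}
The advisor uses a cost-to-go function in which labels are resolved pessimistically within distance $\epsilon$, as in~\cite[Definition~3.5]{Source}.

\begin{definition}\label{def:cert}
Given functions $V_0,\dots,V_H:X\times Q\to[0,1]$, write $x'=f(x,u,w,\varsigma)$ and set
\begin{align}
G_k(x,q,u,w,\varsigma)&:=\max\big\{V_{k+1}\big(x',\tau(q,L(y))\big):\|y-h(x')\|<\epsilon\big\},\label{eq:G}\\
J_k(x,q,u)&:=\sup_{w\in W}\int G_k(x,q,u,w,\varsigma)\dd\gamma(\varsigma).\notag
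\end{align}
We call $V$ an \emph{$\epsilon$-certificate} if every $V_k$ is l.s.c.\ and
\[
V_H(x,q)\ge\mathbf 1_F(q),\qquad V_k(x,q)\ge\min_{u\in U}J_k(x,q,u)\quad(k<H).
\]
The \emph{exact certificate} $V^*$ is defined by equality in both conditions, and $G^*$, $J^*$ are the associated functions. The \emph{gap} of $V$ is $\xi:=\sup_{k,x,q}\big(V_k(x,q)-V_k^*(x,q)\big)$.
\end{definition}

Lemma~\ref{lem:lsc} shows that these objects are well defined and that $V^*$ is a certificate.

\begin{remark}
Finite abstractions provide certificates. Let $\mathscr R$ be a closed $(\hat\epsilon,\delta)$-approximate probabilistic relation in the sense of~\cite[Definition~3.2]{Source}, with interface values in $U$. Compute a table $\hat V$ by the above recursion on the abstraction, with radius $\epsilon+\hat\epsilon$, adding $\delta$ in each step and truncating at $1$. Let $V_k(x,q)$ be the least value of $\hat V_k(\hat x,q)$ over the states $\hat x$ related to $x$, or $1$ if there is none. This function is l.s.c. Under the lifting, the successors are related except with probability $\delta$, and then~\eqref{eq:G} is at most its abstract counterpart. Hence $V$ is an $\epsilon$-certificate. The safety guarantees below do not depend on its gap.
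\end{remark}

For an l.s.c.\ function $G:\R^\ell\to[0,1]$ and $\rho\ge0$, define
\begin{equation}\label{eq:edit}
(I_\rho G)(\varsigma):=\min_{\|d\|\le\rho}\ \psi_{\sqrt{\rho^2-\|d\|^2}}\big(G(\varsigma+d)\big).
\end{equation}
We call a minimizer an \emph{optimal edit} of $\varsigma$ for $(G,\rho)$. It weighs the risk removed now against the energy kept for later.

\begin{definition}[Safety advisor]\label{def:advisor}
The advisor stores a state $\hat x$ with $\St(x,\hat x)\le r^2$, where $x$ is the state of the plant. Let $q$ be the state of the DFA driven by the output of the plant. At time $k$, the advisor acts as follows.
\begin{enumerate}
\item It chooses $\hat u\in U$ minimizing $J_k(\hat x,q,\cdot)$ and applies $u(k)=\nu(x,\hat x,\hat u)$.
\item After observing $w(k)$ and $\varsigma(k)$, it computes an optimal edit $d$ of $\varsigma(k)$ for $\big(G_k(\hat x,q,\hat u,w(k),\cdot),\,\rho(x,\hat x)\big)$.
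\item It sets $\hat x(k+1):=f(\hat x,\hat u,w(k),\varsigma(k)+d)$.
\end{enumerate}
\end{definition}

By Cond.~2, the inequality $\St(x,\hat x)\le r^2$ is preserved on every run. Our first main result is the following.

\begin{theorem}[Isoperimetric inequality for games]\label{thm:iso}
Let the Gaussian game $\Dg$ have an $(\epsilon,r)$-tracking function, and let $V$ be an $\epsilon$-certificate. Started from $\hat x(0)=x_0$, the advisor ensures
\[
\PP(\Viol)\le\psi_r\big(V_0(x_0,q(0))\big)
\]
against every strategy of Player~II. If some nominal controller has $\alpha_\epsilon(\pi)\le\alpha$, then the advisor built from $V^*$ ensures
\[
\PP(\Viol)\le\Phi\big(\Phi^{-1}(\alpha)-r\big).
\]
\end{theorem}

In the setting of Proposition~\ref{prop:track}(a), any clearance above $\kappa(\Phi^{-1}(\alpha)-\Phi^{-1}(\eta))$, with the corresponding reserve, therefore turns a near-miss probability $\alpha$ into a violation probability $\eta<\alpha$.

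\subsection{Design of the Supervisor}
The advisor edits the noise from the first step on, and edits lead to corrections of the input. A supervisor that is to leave the controller alone must postpone all edits. The supervisor below does so without losing any of the gain. It monitors the run against the loose threshold $\eta_r$, and at the moment of an alarm it may still edit the last noise sample.

\begin{definition}[Supervisor]\label{def:supervisor}
Set $\theta(0):=\eta_r$. As long as no alarm has been raised, step $k$ proceeds as follows.
\begin{enumerate}
\item[(i)] If $u_{uc}(k)\notin U$ or $J_k(x(k),q(k),u_{uc}(k))>\theta(k)$, raise an alarm. The advisor takes over from time $k$, with $\hat x(k):=x(k)$.
\item[(ii)] Otherwise, apply $u(k):=u_{uc}(k)$. After observing $w(k)$, let $G$ be the function $G_k(x(k),q(k),u(k),w(k),\cdot)$ and set
\begin{equation}\label{eq:theta}
\theta(k+1):=\max\Big\{\theta\in[0,1]:\int(G\vee\theta)\dd\gamma\le\theta(k)\Big\}.
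\end{equation}
\item[(iii)] If then $G(\varsigma(k))>\theta(k+1)$, raise an alarm. The advisor takes over from time $k+1$, with
\[
\hat x(k+1):=f\big(x(k),u(k),w(k),\varsigma(k)+d\big),
\]
where $d$ is an optimal edit of $\varsigma(k)$ for $(G,r)$.
\end{enumerate}
After an alarm, the advisor keeps control until time $H$.
\end{definition}

The integral in~\eqref{eq:theta} is continuous in $\theta$ and is at least $\theta$. At $\theta=0$ it is at most $\theta(k)$, because the test in~(i) was passed. Hence the maximum exists, and
\begin{equation}\label{eq:budget}
\theta(k+1)\le\theta(k)\le\eta_r<1,\qquad \int\big(G\vee\theta(k+1)\big)\dd\gamma=\theta(k).
\end{equation}
In~(iii), Conds.~2 and~3 give $\St(x(k+1),\hat x(k+1))\le\|d\|^2\le r^2$, as the advisor requires. We can now state the second main result.

\begin{theorem}\label{thm:main}
Let the Gaussian game $\Dg$ have an $(\epsilon,r)$-tracking function, and let $V$ be an $\epsilon$-certificate with gap $\xi$ and $V_0(x_0,q(0))\le\eta_r$. Then the architecture of Definitions~\ref{def:advisor} and~\ref{def:supervisor} has the following properties.
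\begin{enumerate}
\item[(a)] It satisfies~\eqref{eq:safe}.
\item[(b)] If $\xi<\eta_r$, then for every nominal controller $\pi$ and every strategy of Player~II,
\begin{equation}\label{eq:main}
\PP(\Rej)\ \le\ \frac{\alpha_\epsilon(\pi)}{\Phi\big(\Phi^{-1}(\eta)+r\big)-\xi}.
\end{equation}
\end{enumerate}
The condition on $V_0$ holds whenever some nominal controller has $\alpha_\epsilon(\pi)\le\eta_r-\xi$. For $V=V^*$ one has $\xi=0$.
\end{theorem}

Two regimes illustrate~\eqref{eq:main}. Let $\eta<1/2$ and $z_\eta:=\Phi^{-1}(1-\eta)$.
\begin{itemize}
\item \emph{Small clearance.} Let $\alpha_\epsilon(\pi)\le\eta$ and $\xi=0$. Since $(\log\Phi)'(t)\ge-t$, one has
\[
\PP(\Rej)\le\eta/\eta_r\le\exp\big(-rz_\eta+r^2/2\big).
\]
For fixed $\beta\in(0,1)$ and $\eta\to0$, this is at most $\beta$ already for some $r=(1+o(1))\log(1/\beta)/\sqrt{2\log(1/\eta)}$. The stricter the specification, the less clearance is needed.
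\item \emph{Coarse certificate.} Let $r=z_\eta$, so that $\eta_r=1/2$. A certificate with $V_0(x_0,q(0))\le1/2$ and gap $1/4$ then guarantees $\eta$, and $\PP(\Rej)\le4\alpha_\epsilon(\pi)$. Neither the certificate nor the controller has to be accurate at the scale $\eta$.
\end{itemize}

The clearance that an unverified controller keeps is usually unknown. With the exact certificate, it need not be known.

\begin{theorem}\label{thm:adaptive}
Fix a Gaussian game and $\epsilon_0>0$. Build the above architecture with $r=0$, with $U^+$ in place of $U$, and with the corresponding exact $\epsilon_0$-certificate. Now take any nominal set $U$ and any $\epsilon$, $r$ for which an $(\epsilon,r)$-tracking function exists, and any nominal controller with $\alpha_{\epsilon+\epsilon_0}(\pi)\le\eta_r$. Then this architecture satisfies~\eqref{eq:safe}, and under $\pi$ it has
\[
\PP(\Rej)\le\alpha_{\epsilon+\epsilon_0}(\pi)/\eta_r
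\]
against every strategy of Player~II.
\end{theorem}

This architecture never edits the noise. The copy appears only in the proof.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ and $\alpha\in(0,1)$.

\emph{(a)} Consider any linear game with $U^+=U$, and any $H$ for which
\[
\kappa_H^2:=\Big\|\sum_{j=0}^{H-1}CA^jRR^\top(A^j)^\top C^\top\Big\|>0.
\]
There is a specification with horizon $H$ whose least near-miss probability is $\alpha$ and whose least worst-case violation probability is exactly $\psi_{\epsilon/\kappa_H}(\alpha)$.

\emph{(b)} Let $r\ge0$, $\alpha\le\eta_r<1-\eta$, and $\zeta>0$. There exist a stable linear game on $\R^3$ with $U^+=U$ and an $(\epsilon,r)$-tracking function, a three-state DFA, a horizon, and a nominal controller $\pi$ with $\alpha_\epsilon(\pi)\le\alpha$, such that the following holds. Every architecture satisfying~\eqref{eq:safe}, randomized or not, has
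\[
\PP(\Rej)\ge\alpha/\eta_r-\zeta
\]
under $\pi$ when Player~II plays $w\equiv0$.
\end{theorem}

If $A$ is Schur stable, $\kappa_H$ increases to a finite limit $\kappa_\infty$. Apply Proposition~\ref{prop:track}(a) with $K=0$ and with the solution of $P=APA^\top+RR^\top+tI$ for small $t>0$. This gives a tracking function for every $r<\epsilon/\kappa_\infty$. By part~(a), the conclusion of Theorem~\ref{thm:iso} fails for some specification if $r>\epsilon/\kappa_\infty$. So $1/\kappa_\infty$ is the exact rate of exchange for every stable linear plant without a reserve whose output is affected by the noise. If instead $\kappa_H\to\infty$, part~(a) shows that a reserve is necessary for any gain that is uniform in the horizon.

Part~(b) and Theorem~\ref{thm:main} together show that, for $\alpha\le\eta_r<1-\eta$, the worst-case value of Problem~\ref{prob} over games with an $(\epsilon,r)$-tracking function is exactly $\alpha/\eta_r$.

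\section{Case Studies}
We evaluate the bounds for one axis of the quadrotor model in~\cite[Section~4]{Source}. The numbers are computed from the theorems; we report no new experiment.

{\bf Modeling.}
The relative motion of the quadrotor and the ground vehicle has the form~\eqref{eq:linear}, with
\[
A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\quad B=-D=\begin{bmatrix}0.005\\0.1\end{bmatrix},\quad R=\begin{bmatrix}0.004&0\\0&0.045\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},
\]
$U^+=[-2.5,2.5]$, and $W=[-0.6,0.6]$.

{\bf Construction of the tracking function.}
We take the interface gain $K=[-16.66\ \ {-4.83}]$ of~\cite{Source} and
\[
P=10^{-4}\begin{bmatrix}1.4&-1.1\\-1.1&36.5\end{bmatrix}.
\]
The right side of~\eqref{eq:lyap} exceeds the left side by a positive definite matrix, approximately $10^{-4}\left[\begin{smallmatrix}0.0065&-0.0109\\-0.0109&0.713\end{smallmatrix}\right]$. One finds $\kappa<0.012$ and $\mu<0.33$. Each unit of $r$ thus costs $1.2$\,cm of clearance and $0.33$\,m/s$^2$ of input reserve.

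{\bf Guarantees.}
Table~\ref{tab} lists the factor $1/\eta_r$ that multiplies the near-miss probability in~\eqref{eq:main} when $\xi=0$. It applies to every DFA and every horizon, including both specifications of~\cite{Source}.

\begin{table}[ht]
\centering
\caption{Clearance, reserve, and the factor $1/\eta_r$ (rounded).}\label{tab}
\begin{tabular}{ccccc}
\toprule
$r$ & $\epsilon$ (cm) & Reserve (m/s$^2$) & $\eta=10^{-2}$ & $\eta=10^{-6}$\\
\midrule
$0$ & any & $0$ & $100$ & $10^6$\\
$1$ & $1.2$ & $0.33$ & $10.8$ & $1.15\times10^4$\\
$2$ & $2.4$ & $0.66$ & $2.69$ & $339$\\
$3$ & $3.6$ & $0.99$ & $1.33$ & $25.1$\\
$4$ & $4.8$ & $1.32$ & $1.05$ & $4.43$\\
\bottomrule
\end{tabular}
\end{table}

For example, suppose that a controller uses inputs in $[-1.5,1.5]$ and comes within $3.6$\,cm of a violation with worst-case probability at most $10^{-3}$. The architecture then guarantees $\eta=10^{-6}$, and in more than $97\%$ of the flights it accepts every input of this controller.

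\section{Conclusions}
For Gaussian games with a tracking interface, we showed that clearance can be exchanged for risk at a fixed rate on the Gaussian quantile scale. A supervisor can use this exchange without touching the controller before an alarm. Its probability of interference is at most $\alpha/\eta_r$, and this is optimal in the worst case when $\alpha\le\eta_r<1-\eta$. The results require a known model and observation of the adversarial input and the noise. They relax the accuracy that a cost-to-go function must have, but they do not remove the cost of computing one in high dimension. They also say nothing about the acceptance rate after the first alarm.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Write $e=x-\hat x$, and let $e'$ be the difference of the two successors in Cond.~2.

(a) Set $\St(x,\hat x):=e^\top P^{-1}e$. Then $\|Ce\|\le\kappa\sqrt{\St}$ and $\|Ke\|\le\mu\sqrt{\St}$. Let $\nu:=\hat u+Ke$ if $\St\le r^2$, and $\nu:=\hat u$ otherwise. This interface takes values in $U^+$, and Conds.~1 and~3 hold. For $\St\le r^2$,
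\[
e'=(A+BK)e-Rd=N\begin{bmatrix}P^{-1/2}e\\ d\end{bmatrix},\qquad N:=\begin{bmatrix}(A+BK)P^{1/2}&-R\end{bmatrix}.
\]
Inequality~\eqref{eq:lyap} says that $NN^\top\preceq P$, that is, $\|P^{-1/2}N\|\le1$. This gives Cond.~2.

(b) Set $\kappa:=b/\sqrt{1-a^2}$, $\St:=\|e\|^2/\kappa^2$, and $\nu:=\hat u$. Conds.~1 and~3 are immediate. By the Cauchy--Schwarz inequality,
\[
\|e'\|^2\le\big(a\kappa\sqrt{\St}+b\|d\|\big)^2\le(a^2\kappa^2+b^2)(\St+\|d\|^2)=\kappa^2(\St+\|d\|^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lsc}
If $V_{k+1}$ is l.s.c., then so are $G_k$, $\int G_k\dd\gamma$, $J_k$, and $\min_{u\in U}J_k$. Consequently, $V^*$ is a certificate. The minimizers in Definitions~\ref{def:advisor} and~\ref{def:supervisor} can be chosen Borel, and $\theta(k+1)$ is a Borel function of the history.
\end{lemma}

\begin{proof}
Fix $q$ and a number $c$. The maximum in~\eqref{eq:G} exceeds $c$ exactly when $x'$ lies in
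\[
\bigcup_{y\in Y}\big\{x':\|y-h(x')\|<\epsilon,\ V_{k+1}(x',\tau(q,L(y)))>c\big\}.
\]
This set is open and $f$ is continuous, so $G_k$ is l.s.c. Its integral is l.s.c.\ by Fatou's lemma, and suprema of l.s.c.\ functions are l.s.c. The selection theorem handles the minimum over $U$. It also applies to~\eqref{eq:edit}, whose objective is jointly l.s.c.\ in all its arguments on the closed set $\|d\|\le\rho\le r$. Finally, for $c\in[0,1]$, one has $\theta(k+1)\ge c$ exactly when $\int(G\vee c)\dd\gamma\le\theta(k)$, which is a Borel condition.
\end{proof}

The next lemma is the only step of the upper bounds that uses the Gaussian law. One additional Gaussian coordinate stands for the whole future of the game.

\begin{lemma}\label{lem:step}
For every l.s.c.\ $G:\R^\ell\to[0,1]$, every $\rho\ge0$, and every $\theta\in[0,1]$,
\begin{equation}\label{eq:step}
\int\big(I_\rho G\vee\psi_\rho(\theta)\big)\dd\gamma\ \le\ \psi_\rho\Big(\int(G\vee\theta)\dd\gamma\Big).
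\end{equation}
In particular, $\int I_\rho G\dd\gamma\le\psi_\rho(\int G\dd\gamma)$.
\end{lemma}

\begin{proof}
First let $\theta=0$. Put $g:=\Phi^{-1}\circ G$ and
\[
S:=\{(\varsigma,t)\in\R^{\ell+1}:t\ge g(\varsigma)\}.
\]
This set is closed, and $\gamma(S)=1-\int G\dd\gamma$ by Fubini's theorem. A point $(\varsigma,t)$ is within distance $\rho$ of $S$ exactly when
\[
t\ \ge\ \min_{\|d\|\le\rho}\Big(g(\varsigma+d)-\sqrt{\rho^2-\|d\|^2}\Big)=\Phi^{-1}\big((I_\rho G)(\varsigma)\big).
\]
So the closed $\rho$-neighborhood of $S$ has measure $1-\int I_\rho G\dd\gamma$. By~\eqref{eq:gauss} and the symmetry of $\Phi$, this is at least $1-\psi_\rho(\int G\dd\gamma)$.

For general $\theta$, monotonicity gives $I_\rho(G\vee\theta)\ge I_\rho G$. Since $\psi_{\rho'}(\theta)\ge\psi_\rho(\theta)$ for $\rho'\le\rho$, we also have $I_\rho(G\vee\theta)\ge\psi_\rho(\theta)$. Now apply the first case to the l.s.c.\ function $G\vee\theta$.
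\end{proof}

We also need that Player~II can realize the exact certificate as a near-miss probability.

\begin{lemma}\label{lem:attack}
Let a nominal controller $\pi$ act without supervision, and let $\zeta>0$ and $k<H$.
\begin{enumerate}
\item[(a)] Player~II can choose $w(k),\dots,w(H-1)$ so that
\[
\PP(\Near_\epsilon\mid\Fi_k)\ge J_k^*\big(x(k),q(k),u(k)\big)-\zeta.
\]
\item[(b)] Whatever $w(k)$ was, Player~II can choose $w(k+1),\dots,w(H-1)$ so that
\[
\PP(\Near_\epsilon\mid\Fi_{k+1})\ge G_k^*\big(x(k),q(k),u(k),w(k),\varsigma(k)\big)-\zeta.
\]
\end{enumerate}
In particular, $V_0^*(x_0,q(0))\le\alpha_\epsilon(\pi)$.
\end{lemma}

\begin{proof}
Player~II maintains a fictitious DFA state. It sets $\tilde q(k):=q(k)$. For $j\ge k$, it lets $\tilde q(j+1)$ be the first state, in a fixed order of $Q$, of the form $\tau(\tilde q(j),L(y))$ with $\|y-y(j+1)\|<\epsilon$ that attains the maximum in~\eqref{eq:G} for $V^*$. Put $\Gamma_j:=V_j^*(x(j),\tilde q(j))$, so that
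\[
\Gamma_{j+1}=G_j^*\big(x(j),\tilde q(j),u(j),w(j),\varsigma(j)\big).
\]
At each step $j$ under its control, Player~II plays the first element $w$ of a fixed dense sequence in $W$ for which
\[
\int G_j^*\big(x(j),\tilde q(j),u(j),w,\cdot\big)\dd\gamma\ \ge\ J_j^*\big(x(j),\tilde q(j),u(j)\big)-\zeta/H.
\]
Such an element exists because the integral is l.s.c.\ in $w$. Both rules are Borel and use only what Player~II observes. At these steps, since $u(j)\in U$,
\[
\E[\Gamma_{j+1}\mid\Fi_j]\ \ge\ J_j^*\big(x(j),\tilde q(j),u(j)\big)-\zeta/H\ \ge\ \Gamma_j-\zeta/H.
\]
Finally, $\Gamma_H=\mathbf 1_F(\tilde q(H))$. The state $\tilde q(H)$ is reached by a sequence that equals the true output up to time $k$ and stays at distance less than $\epsilon$ from it afterwards. Hence $\Gamma_H\le\mathbf 1_{\Near_\epsilon}$. Iterating the conditional expectations proves~(a) and~(b). The last claim is~(a) with $k=0$ and $\zeta\downarrow0$.
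\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}}
While the advisor is in control, put
\begin{equation}\label{eq:Z}
\rho_k:=\rho(x(k),\hat x(k)),\qquad Z_k:=\psi_{\rho_k}\big(V_k(\hat x(k),q(k))\big).
\end{equation}
Let $\hat u$ and $d$ be the choices of the advisor at step $k$, and let $G:=G_k(\hat x(k),q(k),\hat u,w(k),\cdot)$. By Cond.~2, $\rho_{k+1}^2\ge\rho_k^2-\|d\|^2\ge0$. By Cond.~1, $\|y(k+1)-h(\hat x(k+1))\|<\epsilon$. The true output is therefore among the points over which~\eqref{eq:G} maximizes, so
\[
V_{k+1}\big(\hat x(k+1),q(k+1)\big)\le G(\varsigma(k)+d).
\]
Since $d$ is an optimal edit, these facts give
\begin{equation}\label{eq:Znext}
Z_{k+1}\le(I_{\rho_k}G)(\varsigma(k)).
\end{equation}
Both $G$ and $\rho_k$ are determined by $\Fi_k$. Moreover, $\int G\dd\gamma\le J_k(\hat x(k),q(k),\hat u)\le V_k(\hat x(k),q(k))$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:super}
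\E[Z_{k+1}\mid\Fi_k]\le\psi_{\rho_k}\big(V_k(\hat x(k),q(k))\big).
\end{equation}
Thus $Z$ is a non-negative supermartingale. As $Z_H=1$ on $\Viol$ and $\rho_0=r$, we obtain $\PP(\Viol)\le Z_0=\psi_r(V_0(x_0,q(0)))$. The second assertion follows from the last claim of Lemma~\ref{lem:attack}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Call time $k$ \emph{quiet} if no alarm was raised in the steps $0,\dots,k-1$. At quiet times,
\begin{equation}\label{eq:inv}
V_k(x(k),q(k))\le\theta(k).
\end{equation}
For $k=0$ this is assumed. If $k+1$ is quiet, it follows from $V_{k+1}(x(k+1),q(k+1))\le G(\varsigma(k))\le\theta(k+1)$.

\emph{Part (a).} Define $Z_k:=\psi_r(\theta(k))$ at quiet times, and by~\eqref{eq:Z} at all other times. We check that $\E[Z_{k+1}\mid\Fi_k]\le Z_k$ in three cases, each of which is an event in $\Fi_k$.

If $k$ is not quiet, this is~\eqref{eq:super}.

If $k$ is quiet and~(i) raises an alarm, the advisor acts at step $k$ with $\hat x(k)=x(k)$ and $\rho_k=r$. Then~\eqref{eq:super} and~\eqref{eq:inv} give $\E[Z_{k+1}\mid\Fi_k]\le\psi_r(\theta(k))$.

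Suppose that $k$ is quiet and the proposal is accepted. If~(iii) raises no alarm, then $Z_{k+1}=\psi_r(\theta(k+1))$. If it does, the derivation of~\eqref{eq:Znext} applies with $\hat x(k)=x(k)$ and $\hat u=u(k)$, by Cond.~3, and yields $Z_{k+1}\le(I_rG)(\varsigma(k))$. In both situations,
\[
Z_{k+1}\le(I_rG)(\varsigma(k))\vee\psi_r(\theta(k+1)).
\]
The level $\theta(k+1)$ is $\Fi_k$-measurable. Hence~\eqref{eq:step} and~\eqref{eq:budget} give $\E[Z_{k+1}\mid\Fi_k]\le\psi_r(\theta(k))$.

If $H$ is quiet, then $V_H(x(H),q(H))<1$ by~\eqref{eq:budget} and~\eqref{eq:inv}, so there is no violation. Otherwise, a violation gives $Z_H=1$. Therefore $\PP(\Viol)\le Z_0=\psi_r(\eta_r)=\eta$.

\emph{Part (b).} Fix a nominal controller $\pi$ and a strategy $\lambda$ of Player~II. Let $\Alarm\supseteq\Rej$ be the event that an alarm is raised. The supervised and the unsupervised runs agree until the alarm. We may therefore compute $\PP(\Alarm)$ on the unsupervised run, with the tests~(i) and~(iii) and the update~\eqref{eq:theta} acting as a passive monitor.

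Set $M_0:=\eta_r$. If $k$ is quiet and~(i) raises no alarm, set
\[
M_{k+1}:=G(\varsigma(k))\vee\theta(k+1).
\]
In all other cases, set $M_{k+1}:=M_k$. Then $M_k=\theta(k)$ at quiet times, and $M$ is a martingale by~\eqref{eq:budget}. Outside $\Alarm$ we have $M_H=\theta(H)\le\eta_r$. Since $\E M_H=\eta_r$, it follows that
\begin{equation}\label{eq:mass}
\E[M_H\mathbf 1_{\Alarm}]\ge\eta_r\,\PP(\Alarm).
\end{equation}

The monitor uses only quantities that Player~II observes. So Player~II can follow $\lambda$ until the alarm and then switch to a strategy from Lemma~\ref{lem:attack}. The switch changes neither $\Alarm$ nor $M_H$. By the definition of the gap, $G_k^*\ge G_k-\xi$ and $J_k^*\ge J_k-\xi$.
\begin{itemize}
\item If~(i) raises the alarm at step $k$, then $J_k(x(k),q(k),u(k))>\theta(k)=M_H$, because $\pi$ is nominal. Player~II sees this before choosing $w(k)$ and uses Lemma~\ref{lem:attack}(a).
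\item If~(iii) raises the alarm at step $k$, then $G(\varsigma(k))=M_H$, and Player~II uses Lemma~\ref{lem:attack}(b).
\end{itemize}
In both cases, the conditional probability of a near miss is at least $M_H-\xi-\zeta$. Together with~\eqref{eq:mass}, this yields
\[
\alpha_\epsilon(\pi)\ \ge\ \E\big[(M_H-\xi-\zeta)\mathbf 1_{\Alarm}\big]\ \ge\ (\eta_r-\xi-\zeta)\,\PP(\Alarm).
\]
Letting $\zeta\downarrow0$, we conclude that
\begin{equation}\label{eq:alarm}
\PP(\Rej)\le\PP(\Alarm)\le\alpha_\epsilon(\pi)/(\eta_r-\xi).
\end{equation}
The claim about $V_0$ follows from $V_0\le V_0^*+\xi$ and Lemma~\ref{lem:attack}.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
Mark the objects of the architecture in the statement by a circle: $V^\circ$, $G^\circ$, $J^\circ$, and $\theta^\circ$, with $\theta^\circ(0)=\eta$. Let $V$, $G$, $J$ belong to the exact $(\epsilon+\epsilon_0)$-certificate for the nominal set $U$. We first show by backward induction that
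\begin{equation}\label{eq:compare}
V_k^\circ(x,q)\le\psi_{\rho(x,\hat x)}\big(V_k(\hat x,q)\big)\qquad\text{whenever }\St(x,\hat x)\le r^2.
\end{equation}
For $k=H$, both sides equal $\mathbf 1_F(q)$. Assume~\eqref{eq:compare} for $k+1$. Let $\rho=\rho(x,\hat x)$, $\hat u\in U$, $u=\nu(x,\hat x,\hat u)$, and $\|d\|\le\rho$, and let $x'$ and $\hat x'$ be the successors in Cond.~2. Their remaining radius is at least $(\rho^2-\|d\|^2)^{1/2}$. By Cond.~1, $\|y-h(x')\|<\epsilon_0$ implies $\|y-h(\hat x')\|<\epsilon+\epsilon_0$. Applying the induction hypothesis and minimizing over $d$, we get
\begin{equation}\label{eq:Gcompare}
G_k^\circ(x,q,u,w,\cdot)\le I_\rho\,G_k(\hat x,q,\hat u,w,\cdot).
\end{equation}
Lemma~\ref{lem:step} then gives $J_k^\circ(x,q,u)\le\psi_\rho(J_k(\hat x,q,\hat u))$. Minimizing over $\hat u$ proves~\eqref{eq:compare}.

By~\eqref{eq:compare} and Lemma~\ref{lem:attack}, $V_0^\circ(x_0,q(0))\le\psi_r(\eta_r)=\eta$. So~\eqref{eq:safe} follows from Theorem~\ref{thm:main}(a) with $r=0$.

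Now run two passive monitors on the unsupervised run: the circled one, and the one built from $V$ with $\theta(0)=\eta_r$. We claim that, as long as the second raises no alarm, the first raises none and $\theta^\circ(k)\ge\psi_r(\theta(k))$. This holds at $k=0$. Suppose that it holds at time $k$ and that the second monitor passes step $k$. With $\hat x=x$, inequality~\eqref{eq:Gcompare} reads $G^\circ\le I_rG$ for the actual input and every $w$. It has three consequences.
\begin{itemize}
\item We have $J_k^\circ\le\psi_r(J_k)\le\psi_r(\theta(k))\le\theta^\circ(k)$, so the circled test~(i) is passed.
\item By~\eqref{eq:step} and~\eqref{eq:budget},
\[
\int\big(G^\circ\vee\psi_r(\theta(k+1))\big)\dd\gamma\le\psi_r(\theta(k))\le\theta^\circ(k).
\]
Maximality in~\eqref{eq:theta} gives $\theta^\circ(k+1)\ge\psi_r(\theta(k+1))$.
\item Taking $d=0$ in~\eqref{eq:edit}, we get $G^\circ(\varsigma(k))\le\psi_r(G(\varsigma(k)))\le\psi_r(\theta(k+1))\le\theta^\circ(k+1)$, so the circled test~(iii) is passed.
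\end{itemize}
This proves the claim. An $(\epsilon,r)$-tracking function is also an $(\epsilon+\epsilon_0,r)$-tracking function, so~\eqref{eq:alarm} applies to the second monitor with $\xi=0$. The stated bound follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Part (a).} Let $v$ be a unit eigenvector for the largest eigenvalue of the matrix defining $\kappa_H$. For suitable constants $a_0$, $b_k$, and $c_k$,
\[
v^\top y(H)=a_0+\sum_{k<H}\big(b_k^\top u(k)+c_k^\top w(k)\big)+\kappa_H\chi,
\]
where $\chi$ is a standard normal variable that depends only on the noise. Put
\[
m:=a_0+\sum_{k<H}\Big(\min_{u\in U}b_k^\top u+\max_{w\in W}c_k^\top w\Big).
\]
On every run, Player~I can ensure $v^\top y(H)\le m+\kappa_H\chi$, and Player~II can ensure the reverse inequality. Declare a sequence bad if $v^\top y(H)>a$, where $a:=m+\epsilon-\kappa_H\Phi^{-1}(\alpha)$. A DFA that counts the steps recognizes this set. A near miss occurs exactly when $v^\top y(H)>a-\epsilon$. The two optimal probabilities are therefore $\PP(m+\kappa_H\chi>a-\epsilon)=\alpha$ and $\PP(m+\kappa_H\chi>a)=\psi_{\epsilon/\kappa_H}(\alpha)$.

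\emph{Part (b).} By continuity, we can choose $\bar r>r$ such that $\bar\eta:=\eta_{\bar r}$ satisfies $\bar\eta\le1-\eta$ and $\alpha/\bar\eta\ge\alpha/\eta_r-\zeta/2$. Put $\kappa:=\epsilon/\bar r$ and $\psi:=\psi_{\bar r}$. It suffices to prove the lower bound $\alpha/\bar\eta-\zeta/2$.

\emph{Step 1: the game.} Let $W=\{0,2\epsilon\}$ and
\[
x_1(k+1)=u(k),\quad x_2(k+1)=x_1(k)+\kappa\varsigma(k),\quad x_3(k+1)=w(k),
\]
with output $y=(x_2,x_3)$. The matrix $A$ is nilpotent. Let $\St(x,\hat x):=(x_2-\hat x_2)^2/\kappa^2$ if the other two coordinates agree, and $\St:=\infty$ otherwise. With $\nu:=\hat u$, this is an $(\epsilon,r)$-tracking function, since $\kappa r<\epsilon$.

The DFA waits until the second output is at least $\epsilon$. It then moves to an accepting sink if the first output is positive, and to a non-accepting sink otherwise. We start from $x_2(0)=x_3(0)=0$, and we say that Player~II \emph{attacks} at the first time $k$ with $w(k)=2\epsilon$. Output perturbations smaller than $\epsilon$ do not change the time at which the DFA decides. For $t\in(0,1)$, put $\upsilon(t):=\kappa\Phi^{-1}(t)-\epsilon$. An attack at a time $k<H$ with $x_1(k)=\upsilon(t)$ causes a near miss with conditional probability $t$, and a violation with conditional probability $\psi(t)$. Without an attack, neither occurs.

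\emph{Step 2: the controller.} Fix $b\in(0,1)$, and let $T_0:=(1-b)\alpha$ and $x_1(0):=\upsilon(T_0)$. If $T_k<1/(1+b)$, let $T_{k+1}:=(1\pm b)T_k$, with the sign given by a private fair coin. Otherwise, let $T_{k+1}:=T_k$. Then $T$ is a martingale with values in $(0,1)$. The controller $\pi$ proposes $u_{uc}(k):=\upsilon(T_{k+1})$. Up to time $H$ only finitely many values occur, and we let $U=U^+$ be a compact interval containing them.

Without supervision, $x_1(k)=\upsilon(T_k)$. Let $k_*$ be the time of the attack under any strategy of Player~II. Consider the filtration generated by $T$, enlarged at time $0$ by the whole noise sequence and the seed of Player~II. In it, $T$ is still a martingale and $k_*+1$ is a stopping time. Since $T_k\le T_{k+1}/(1-b)$, optional stopping gives
\[
\PP(\Near_\epsilon)=\E\big[T_{k_*}\mathbf 1_{\{k_*<H\}}\big]\le\frac{\E\big[T_{k_*+1}\mathbf 1_{\{k_*<H\}}\big]}{1-b}\le\frac{T_0}{1-b}=\alpha.
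\]
Hence $\alpha_\epsilon(\pi)\le\alpha$.

\emph{Step 3: a change of measure.} Fix an architecture satisfying~\eqref{eq:safe}, and let $w\equiv0$. Let $\sigma$ be the first time with $u(\sigma)\ne u_{uc}(\sigma)$, with $\sigma=\infty$ if there is none. Let $\PP^*$ be the law under which each coin selects the factor $1\pm b$ with probability $(1\pm b)/2$. The likelihood ratio of $(T_1,\dots,T_j)$ under $\PP^*$ with respect to $\PP$ is $T_j/T_0$. The event $\{\sigma=k\}$ depends on $T$ only through $T_1,\dots,T_{k+1}$. Therefore
\begin{equation}\label{eq:tilt}
\PP(\Rej)=\E^*\Big[\frac{T_0}{T_{\sigma+1}}\mathbf 1_{\{\sigma<H\}}\Big]\ \ge\ \alpha\,\frac{1-b}{1+b}\,\E^*\Big[\frac{\mathbf 1_{\{\sigma<H\}}}{T_\sigma}\Big].
\end{equation}

\emph{Step 4: the safety constraint.} Fix a path $t$ of $T$, and consider the deterministic controller that proposes $\upsilon(t_{k+1})$ at time $k$. Player~II can compare $u(k)$ with this known value. So it can attack at time $\sigma':=\min\{\sigma,H-1\}$, after $u(\sigma')$ has been chosen. All earlier proposals were accepted, so $x_1(\sigma')=\upsilon(t_{\sigma'})$. Until the attack, the architecture sees exactly what it sees in Step~3 given $T=t$. Hence~\eqref{eq:safe} gives $\E^*[\psi(T_{\sigma'})\mid T=t]\le\eta$. Averaging over $t$, we obtain
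\begin{equation}\label{eq:constraint}
\E^*\big[\psi(T_{\sigma'})\big]\le\eta.
\end{equation}

\emph{Step 5: a tangent line.} The inverse $\psi^{-1}$ is positive on $(0,1)$. It is concave, because its derivative at $p$ is $\exp(-\bar r\Phi^{-1}(p)-\bar r^2/2)$. So $1/\psi^{-1}$ is convex and lies above its tangent at $\eta$. With $z:=\Phi^{-1}(\eta)$, this means that, for all $t\in(0,1)$,
\[
\Lambda(t):=\frac1{\bar\eta}-c\,\big(\psi(t)-\eta\big)\le\frac1t,\qquad c:=\frac{\varphi(z+\bar r)}{\varphi(z)\,\bar\eta^{2}}.
\]
The condition $\bar\eta\le1-\eta$ says that $z+\bar r\le-z$. As $\varphi/\Phi$ is decreasing,
\[
\frac{\varphi(z+\bar r)}{\bar\eta}\ge\frac{\varphi(-z)}{\Phi(-z)}=\frac{\varphi(z)}{1-\eta}.
\]
Thus $c(1-\eta)\ge1/\bar\eta$, and so we also have $\Lambda(t)\le c(1-\psi(t))$. By~\eqref{eq:constraint}, $\E^*[\Lambda(T_{\sigma'})]\ge1/\bar\eta$. We use the first bound on $\Lambda$ when $\sigma<H$, and the second when $\sigma=\infty$. This gives
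\begin{equation}\label{eq:final}
\E^*\Big[\frac{\mathbf 1_{\{\sigma<H\}}}{T_\sigma}\Big]\ \ge\ \frac1{\bar\eta}-c\,\E^*\big[1-\psi(T_{H-1})\big].
\end{equation}

\emph{Step 6: choice of the parameters.} Under $\PP^*$, the process $\log T_k$ is, until it stops, a random walk with drift
\[
\tfrac12\big((1+b)\log(1+b)+(1-b)\log(1-b)\big)>0.
\]
So $T$ almost surely stops at a value of at least $1/(1+b)$, and
\[
\limsup_{H\to\infty}\ \E^*\big[1-\psi(T_{H-1})\big]\le1-\psi\big(1/(1+b)\big).
\]
The right side tends to $0$ with $b$, and the expectation on the left does not depend on the architecture. Choose first $b$ small and then $H$ large. Then~\eqref{eq:tilt} and~\eqref{eq:final} give $\PP(\Rej)\ge\alpha/\bar\eta-\zeta/2$, as required.\qed

\end{document}
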